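# Path-based dissimilarities with nested Apresjan hierarchies: a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertrand and Diatta proved that the Apresjan hierarchy of the minimax dissimilarity over paths with at most $\ell$ edges increases with $\ell$. They asked which sequences of path-based dissimilarities share this property. We answer their question when the largest jump of a path is replaced by a general monotone valuation of its jumps, which may depend on $\ell$. First, we give one inequality on the valuation that is necessary and sufficient for the hierarchies of orders $\ell$ and $\ell+1$ to be nested on every dataset. Second, we determine all its symmetric and homogeneous solutions. In particular, a sequence of symmetric norms yields nested hierarchies if and only if all its terms are $p$-norms with the same $p\in[1,\infty]$. The theorem of Bertrand and Diatta is the "if" part for $p=\infty$. Third, we find all the inclusions that hold between these hierarchies when $p$ and $\ell$ both vary.

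*Keywords:* Apresjan hierarchy, Interval convexity, Path-based dissimilarities, Single-link hierarchy, Symmetric norm

## 1. Introduction

A subset of a dataset is an Apresjan cluster when each of its elements is strictly closer to all the elements of the subset than to any other element [1]. These clusters form a hierarchy, which is contained in the single-link hierarchy [6] and fits into the description of multilevel clusterings by interval convexities [2, 3]. They also appear in the recent axiomatic study of Kuroda et al. [8]. Since few subsets meet this requirement, it is natural to modify the dissimilarity first, so that elements joined by a good path become close.

One such modification rates a path by its largest jump [7]. Allowing only paths with at most $\ell$ edges gives a sequence of dissimilarities [12]. The main theorem of Bertrand and Diatta [3, Theorem 26] states that their Apresjan hierarchies are nested and end at the single-link hierarchy. The first open issue of [3, Section 8] is to characterize the sequences of path-based dissimilarities for which this nesting holds. Other ratings are indeed in use. The $p$-norm of the jumps underlies Pathfinder networks [10], where the number of edges is also bounded, and power-weighted shortest paths [9]. We know of no earlier nesting theorem for these ratings, and of no converse.

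We consider the sequences whose $\ell$-th term minimizes a valuation $F_\ell$ of the jumps over the paths with at most $\ell$ edges. No relation between the functions $F_\ell$ is assumed. We obtain:

- A necessary and sufficient condition on $(F_\ell,F_{\ell+1})$ for nesting at step $\ell$, with no continuity or homogeneity assumption (Theorem 4);
- A description of all the symmetric homogeneous valuations that yield nested hierarchies (Theorem 8);
- A characterization of the $p$-norms as the only symmetric norms that do so (Corollary 9);
- The complete list of inclusions between the hierarchies obtained from different exponents and path lengths (Theorem 11).

Section 2 fixes the terminology. Section 3 proves the general characterization, and Section 4 treats the symmetric homogeneous case. Section 5 compares the resulting hierarchies with each other and with the single-link hierarchy. Section 8 of [3] also contains a conjecture, which we refute in the concluding Section 6.

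## 2. Background

Let $S$ be a finite set of size $n\ge2$. As in [3], a *dissimilarity* on $S$ is a symmetric map $d:S\times S\to\mathbb R_+=[0,\infty)$ that vanishes on the diagonal. A nonempty set $A\subseteq S$ is an *Apresjan cluster* of $d$ if
$$d(x,y)<d(x,z)\quad\text{for all }x,y\in A\text{ and }z\in S\setminus A.\tag{1}$$
These clusters form the *Apresjan hierarchy* $\mathcal H_{\mathcal A}(d)$. They are the nonempty convex sets of the interval function that maps $(x,y)$ to the union of the closed balls of radius $d(x,y)$ centered at $x$ and $y$ [3, Proposition 12]. Our inclusions between hierarchies are thus inclusions between interval convexities. The *single-link hierarchy* $\mathcal H_{\rm SL}(d)$ consists of the connected components of the graphs on $S$ with edge sets $\{xy\mid d(x,y)\le\alpha\}$, for $\alpha\ge0$.

A *word* is a finite sequence of nonnegative numbers, called its *letters*. Commas denote concatenation.

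**Definition 1.** A *valuation* is a sequence $F=(F_\ell)_{\ell\ge1}$ of maps $F_\ell:\mathbb R_+^\ell\to\mathbb R_+$ such that:

(V1) $F_\ell$ is nondecreasing in each letter;

(V2) $F_\ell(a)$ is unchanged when $a$ is reversed, or when a letter $0$ is moved to another position;

(V3) $F_\ell(t,0,\dots,0)=t$.

We write $F(a)$ for $F_\ell(a)$ when $a$ has length $\ell$. The axioms imply that $F(a)$ is at least the largest letter of $a$.

Let $\delta$ be a dissimilarity on $S$. An *$\ell$-walk* from $x$ to $y$ is a sequence $x=u_0,u_1,\dots,u_\ell=y$ in $S$, with repetitions allowed. Its word is $(\delta(u_0,u_1),\dots,\delta(u_{\ell-1},u_\ell))$.

**Definition 2.** We set
$$\delta^F_\ell(x,y)=\min\{F(a)\mid a\text{ is the word of an $\ell$-walk from $x$ to $y$}\}\tag{2}$$
and $\mathcal H^F_\ell(\delta)=\mathcal H_{\mathcal A}(\delta^F_\ell)$. The valuation $F$ is *nesting* if $\mathcal H^F_\ell(\delta)\subseteq\mathcal H^F_{\ell+1}(\delta)$ for all $\ell\ge1$ and all dissimilarities $\delta$ on finite sets.

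Each $\delta^F_\ell$ is a dissimilarity, and $\delta^F_1=\delta$. By (V1) and (V2), erasing a closed subwalk and padding the word with zeros does not increase its value. Hence (2) is also the minimum over the simple paths with at most $\ell$ edges, their words being padded to length $\ell$.

The valuation $\max$ assigns to each word its largest letter. In this terminology, the theorem that we extend reads as follows.

**Theorem 1.** [3, Theorem 26] *The valuation $\max$ is nesting, and $\mathcal H^{\max}_{n-1}(\delta)=\mathcal H_{\rm SL}(\delta)$ for every $\delta$.*

## 3. A characterization of nesting valuations

For $\ell\ge1$, consider the following axiom.

**(N$_\ell$)** For all $s,t_1,t_2\ge0$, all words $a_1,a_2$ of length $\ell$ and all words $b_1,b_2$ of length $\ell-1$, the inequalities
$$F(a_1)<F(b_1,s),\qquad F(a_2)<F(b_2,s),\qquad F(t_2,b_2)<s\tag{3}$$
imply
$$\min\{F(t_1,a_1),F(t_2,a_2)\}<F(t_1,b_1,s).\tag{4}$$

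Axiom (N$_1$) is equivalent to
$$F(t,r)<F(t,s)\quad\text{whenever }r<s\text{ and }t<s.\tag{5}$$
Indeed, (5) is the case $t_1=t_2=t$, $a_1=a_2=r$. Conversely, (5) gives (4) at once if $t_1<s$. If $t_1\ge s$, it gives $F(t_2,a_2)<F(t_2,s)\le F(t_1,s)$.

**Proposition 2.** *If $F$ satisfies (N$_\ell$), then $\mathcal H^F_\ell(\delta)\subseteq\mathcal H^F_{\ell+1}(\delta)$ for every $\delta$.*

PROOF. Put $d=\delta^F_\ell$. Let $A\in\mathcal H_{\mathcal A}(d)$, $x,y\in A$ and $z_0\notin A$. Take an optimal $(\ell+1)$-walk from $x$ to $z_0$. Stop it at its first vertex $z\notin A$, and restore its length by repeating $x$ at the beginning. Write the word of the new walk as $(t_1,b_1,s)$. Its second vertex $v_1$ and its last but one vertex $w$ belong to $A$, and
$$s=\delta(w,z),\qquad F(t_1,b_1,s)\le\delta^F_{\ell+1}(x,z_0).$$

Next, take an optimal $\ell$-walk from $x$ to $w$, with word $(t_2,b_2)$ and second vertex $v_2$. By (1),
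$$F(t_2,b_2)=d(w,x)<d(w,z)\le s.$$
Moreover $d(w,v_2)\le F(0,b_2)\le d(w,x)$, so (1) forces $v_2\in A$.

For $i=1,2$, let $a_i$ be the word of an optimal $\ell$-walk from $v_i$ to $y$. Since $v_i\in A$,
$$F(a_i)=d(v_i,y)<d(v_i,z)\le F(b_i,s).$$
Thus (3) holds. Both $(t_1,a_1)$ and $(t_2,a_2)$ are words of $(\ell+1)$-walks from $x$ to $y$. Therefore (4) yields $\delta^F_{\ell+1}(x,y)<\delta^F_{\ell+1}(x,z_0)$. □

For the converse, we realize any data satisfying (3) in a dataset. The difficulty is that (1) must hold at every vertex of the paths that we create. We achieve this with edges of weight zero, arranged in routes that have too many edges to serve as shortcuts.

**Proposition 3.** *Let $\ell\ge2$, and let $s,t_i,a_i,b_i$ satisfy (3). There exist a dissimilarity $\delta$, a cluster $A\in\mathcal H^F_\ell(\delta)$, and elements $x,y\in A$, $z\notin A$ such that*
$$\delta^F_{\ell+1}(x,y)=\min\{F(t_1,a_1),F(t_2,a_2)\},\qquad\delta^F_{\ell+1}(x,z)\le F(t_1,b_1,s).$$

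PROOF. Let $K$ be the above minimum, and write $a_i=(a_i^-,e_i)$, where $e_i$ is the last letter. Note that $s>0$.

*Construction.* We build a weighted graph $G$. Start with vertices $x,y,z$ and eleven *terminals*, namely $w$ and the elements of
$$X=\{u_0,u_1,u_2,v_1,v_2\},\qquad Y=\{\bar u_0,\bar u_1,\bar u_2,\bar v_1,\bar v_2\}.$$
Add the following edges, for $i=1,2$.

| Edges | $wz$ | $xy$ | $xv_i,\ y\bar v_i$ | $xu_i,\ y\bar u_i$ | $xu_0,\ y\bar u_0$ |
|---|---|---|---|---|---|
| Weight | $s$ | $K$ | $t_i$ | $e_i$ | $0$ |

Then add the following paths, called *tracks*, for $i=1,2$. Each track has $\ell-1$ edges and its own new inner vertices.

| Tracks | $v_i\to w,\ \bar v_i\to w$ | $v_i\to\bar u_i,\ \bar v_i\to u_i$ | $v_i\to u_0,\ \bar v_i\to\bar u_0$ |
|---|---|---|---|
| Word | $b_i$ | $a_i^-$ | $(0,\dots,0)$ |

Finally, let $R=\lfloor\ell/2\rfloor$. Attach a new pendant path with $R$ edges to each terminal, and one with $R-1$ edges to each inner vertex of a track. (The free end of a pendant path with no edge is the vertex itself.) If $\ell$ is even, identify all the free ends. If $\ell$ is odd, join them pairwise by edges. All the edges added in this last step are called *auxiliary* and have weight $0$.

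Let $S$ be the vertex set of $G$, and $A=S\setminus\{z\}$. Choose $M$ larger than the value of every simple path of $G$ with at most $k$ edges, padded to length $k$, for $k\in\{\ell,\ell+1\}$. Let $\delta$ be given by the weights on the edges of $G$, and by $M$ on all other pairs of distinct vertices. A path that is not contained in $G$ has value at least $M$.

*Short paths of $G$.* We use four facts.

(a) *Any two vertices of $A\setminus\{x,y\}$ are joined by a path of at most $\ell$ auxiliary edges, and of at most $\ell-1$ if one of them is not a terminal.* Indeed, terminals are $R$ edges away from a free end, and the other vertices are at most $R-1$ edges away.

(b) *A simple path of $G$ that has at most $\ell-1$ edges, joins two distinct terminals and avoids $x$ and $y$ is a track.* Suppose that the path has an auxiliary edge, and take a maximal subpath of auxiliary edges. Its ends are distinct vertices of tracks. If $j\in\{0,1,2\}$ of them are not terminals, the subpath has at least $\ell-j$ edges. The path continues beyond each of these $j$ ends, so it has at least $\ell$ edges, a contradiction. Since $z$ is a leaf, the path is therefore a union of whole tracks, hence a single track.

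(c) *A simple path of $G$ with at most $\ell$ edges from a vertex of $X\cup Y\cup\{x,y\}$ to $z$ is a track $v_i\to w$ or $\bar v_i\to w$, followed by $wz$.* Such a path ends with $wz$ and meets $X\cup Y$. Its portion from its last vertex in $X\cup Y$ to $w$ avoids $x$ and $y$. By (b), this portion is a track, which leaves no room for another edge.

(d) *A simple path of $G$ with at most $\ell+1$ edges from $x$ to $y$ is the edge $xy$, or its word is some $(t_i,a_i)$ or the reverse of it.* To see this, delete the first and last edges and apply (b).

By (d), $\delta^F_{\ell+1}(x,y)=K$. The path through $v_1$ and $w$ gives $\delta^F_{\ell+1}(x,z)\le F(t_1,b_1,s)$.

*The set $A$ is a cluster.* Put $d=\delta^F_\ell$. Every $v\in A$ satisfies $d(v,z)\ge s>0$. We check that $d(v,v')<d(v,z)$ for all $v'\in A$. The construction is symmetric under the exchange of $(x,X)$ and $(y,Y)$, so we may assume that $v\notin Y\cup\{y\}$. When $v$ is a terminal, (a) leaves only $v'\in\{x,y\}$ to consider.

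- If $v\ne x$ is not a terminal, then $d(v,v')=0$ for all $v'\in A$ by (a), the vertices $x$ and $y$ being reached through $u_0$ and $\bar u_0$.
- If $v=w$, then $d(w,x)$ and $d(w,y)$ are at most $F(t_2,b_2)<s$.
- If $v=v_i$, then $d(v_i,z)=F(b_i,s)$ by (c). The track to $u_0$ gives $d(v_i,x)=0$. The track to $\bar u_i$ gives $d(v_i,y)\le F(a_i)<F(b_i,s)$.
- If $v=u_j$, then $d(v,z)\ge M$ by (c). Both $x$ and $y$ are within two edges of $v$ in $G$, so $d(v,v')<M$.
- If $v=x$, then $d(x,z)\ge M$ by (c). In $G$, the vertices of $X\cup Y\cup\{y\}$ are within two edges of $x$. The vertex $w$ is within $\ell$ edges through $v_1$, and the remaining vertices of $A$ are within $\ell$ edges through $u_0$, by (a). Hence $d(x,v')<M$.

Thus $A\in\mathcal H^F_\ell(\delta)$. □

**Theorem 4.** *Let $F$ be a valuation and $\ell\ge1$. The following statements are equivalent.*

(i) *$\mathcal H^F_\ell(\delta)\subseteq\mathcal H^F_{\ell+1}(\delta)$ for every dissimilarity $\delta$ on a finite set.*

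(ii) *$F$ satisfies (N$_\ell$).*

*In particular, $F$ is nesting if and only if it satisfies (N$_\ell$) for every $\ell$.*

PROOF. Proposition 2 gives (ii) ⇒ (i). Proposition 3 gives (i) ⇒ (ii) for $\ell\ge2$.

Assume (i) with $\ell=1$, and let $r,t<s$. On $\{x,y,w,z\}$, set
$$\delta(x,w)=t,\quad\delta(w,y)=r,\quad\delta(w,z)=s,\quad\delta(x,y)=F(t,s),$$
and $\delta(x,z)=\delta(y,z)=F(t,s)+1$. Then $\{x,y,w\}$ is an Apresjan cluster of $\delta$, hence of $\delta^F_2$. Consequently,
$$\min\{F(t,s),F(t,r)\}=\delta^F_2(x,y)<\delta^F_2(x,z)\le F(t,s).$$
This proves (5), and so (N$_1$). □

**Corollary 5.** *The valuation $\max$ is nesting. So is $F(\alpha_1,\dots,\alpha_\ell)=\varphi^{-1}\big(\sum_j\varphi(\alpha_j)\big)$, for every increasing bijection $\varphi$ of $\mathbb R_+$.*

PROOF. For $\max$, (3) implies that $F(b_2,s)=s$, and then that $F(t_2,a_2)<s\le F(t_1,b_1,s)$. In the second case, $F(a_1)<F(b_1,s)$ implies $F(t_1,a_1)<F(t_1,b_1,s)$. □

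The second argument uses only the fact that prefixing a letter preserves strict inequalities. This property is known in routing theory as strict isotonicity [11].

**Counter-example 1.** Let $F(a)$ be the sum of the two largest letters of $a$, with $F(t)=t$. Take $\ell=2$, $s=5$, $t_i=2$, $b_i=(2)$ and $a_i=(6,0)$. Then (3) holds, since $6<7$ and $4<5$, whereas (4) would read $8<7$. Hence $F$ is not nesting.

## 4. Symmetric homogeneous valuations and $p$-norms

In this section, $F$ is *symmetric*, i.e. invariant under permutations of the letters, and *homogeneous*, i.e. $F(\lambda a)=\lambda F(a)$ for $\lambda>0$. Homogeneity makes the hierarchies independent of the unit of measurement. Together with (V1), it gives
$$F(b,s)\le F(b,s')\le\frac{s'}{s}F(b,s)\qquad(0<s\le s').\tag{6}$$
Thus $F$ is locally Lipschitz in each letter on $(0,\infty)$. Continuity at $0$ is not assumed.

**Notation 3.** We write $t\circ s=F(t,s)$. For $a=(\alpha_1,\dots,\alpha_\ell)$ and $0<p<\infty$, we set $\|a\|_p=(\sum_j\alpha_j^p)^{1/p}$ and $\|a\|_\infty=\max a$. We denote by (N$'_\ell$) the axiom (N$_\ell$) with $\le$ in place of $<$ in (4). We call $F$ *weakly nesting* if it satisfies (5) and all the axioms (N$'_\ell$).

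By Theorem 4, a nesting valuation is weakly nesting.

The model for what follows is Bohnenblust's characterization of the $p$-norms [5], which rests on the associativity of $\circ$. His theorem does not apply here. Nesting only yields the restricted identity (iv) below, and this identity has further solutions.

**Lemma 6.** *If $F$ is weakly nesting, then:*

(i) *$t\circ r<t\circ s$ whenever $r,t<s$;*

(ii) *$F(t,a)\le t\circ s$ whenever $t\le s$ and $F(a)\le s$;*

(iii) *$F(t,b,s)=t\circ F(b,s)$ whenever $F(t,b)<s$;*

(iv) *$t\circ(u\circ s)=u\circ(t\circ s)$ whenever $t\circ u<s$;*

(v) *$1\circ u\to1$ as $u\downarrow0$.*

PROOF. (i). This is (5).

(ii) and (iii). Let $a$ and $b$ have lengths $\ell$ and $\ell-1$. Put $t\circ_\ell s=F_{\ell+1}(t,s,0,\dots,0)$. We first prove both statements with $\circ_\ell$ in place of $\circ$. Taking the two triples $(t_i,a_i,b_i)$ equal in (N$'_\ell$) gives
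$$F(t,b)<s\ \text{ and }\ F(a)<F(b,s)\ \Longrightarrow\ F(t,a)\le F(t,b,s).\tag{7}$$
Statement (ii) is trivial if $s=0$. Otherwise, apply (7) with $b=(0,\dots,0)$ and with $s'>s$ in place of $s$, and let $s'\downarrow s$.

In (iii), we have $t<s\le F(b,s)$, so (ii) gives $F(t,b,s)\le t\circ_\ell F(b,s)$. For the reverse inequality, apply (7) with $a=(r,0,\dots,0)$ and let $r\uparrow F(b,s)$.

Now let $\ell\ge2$ and $u<s$. With $t=0$ and $b=(u,0,\dots,0)$, statement (iii) gives $u\circ_\ell s=u\circ_{\ell-1}s$. By symmetry and (6), this holds for all $u,s$. Hence $\circ_\ell=\circ_1=\circ$.

(iv). By (iii), both sides equal $F(t,u,s)$.

(v). Let $\theta=\inf_{u>0}1\circ u\ge1$, and fix $k\ge1$. Choose $\varepsilon>0$ so small that the word $\varepsilon^{(j)}$ made of $j$ letters $\varepsilon$ has value less than $1$ for $1\le j\le k$. By (iii) and homogeneity,
$$F(\varepsilon^{(j)},1)=\varepsilon\circ F(\varepsilon^{(j-1)},1)\ge\theta F(\varepsilon^{(j-1)},1).$$
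Using (ii), we obtain $\theta^k\le F(\varepsilon^{(k)},1)\le1\circ1$. Since $k$ is arbitrary, $\theta=1$. □

**Lemma 7.** *If $F$ is weakly nesting, then either $F=\max$, or there exist real numbers $p,c>0$ such that*
$$(t\circ s)^p=s^p+c\,t^p\qquad(0\le t\le s).\tag{8}$$

PROOF. The function $h(u)=(1\circ u)-1$ is continuous, nonnegative and nondecreasing on $(0,\infty)$. It tends to $0$ at $0$, and $u\circ s=s+s\,h(u/s)$ for $u,s>0$.

*Case 1: $h$ has a zero.* Let $\tau\in(0,1]$ be its largest zero. For $u,s>0$, we have $u\circ s=s$ if and only if $u\le\tau s$.

Suppose that $\tau<1$, and fix $s\in(1,1/\tau)$. Then $1\circ s>s$, and Lemma 6-(i) gives $(\tau s)\circ1<(\tau s)\circ s=s$. We can therefore choose $u>\tau s$ such that $u\circ1<s$ and $u\le\tau(1\circ s)$. As $u\circ s>s$, Lemma 6-(i) yields
$$1\circ(u\circ s)>1\circ s=u\circ(1\circ s).$$
This contradicts Lemma 6-(iv). Hence $\tau=1$, that is, $t\circ s=\max\{t,s\}$. Lemma 6-(ii) now gives $F(t,a)\le\max\{t,F(a)\}$, and $F=\max$ follows by induction on the length.

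*Case 2: $h$ is positive.* Let $T(s)=1\circ s$ for $s>1$. This function is locally Lipschitz, and $T(s)>s$. Let $s$ be a point where $T$ is differentiable, and put $\rho=T(s)/s>1$. For small $u>0$ we have $1\circ(us)<s$, so Lemma 6-(iv) gives $T((us)\circ s)=(us)\circ T(s)$. In other words,
$$T(s+s\,h(u))-T(s)=T(s)\,h(u/\rho).$$
Dividing by $s\,h(u)$ and letting $u\downarrow0$ shows that the limit
$$L(\rho)=\lim_{u\downarrow0}\frac{h(u/\rho)}{h(u)}\in[0,1]$$
exists and equals $T'(s)/\rho$.

We identify $L$ by a standard argument on regular variation (cf. [4]). Since $T$ is locally Lipschitz and unbounded, $T'(s_0)>0$ for some $s_0$. Put $\rho_0=T(s_0)/s_0$ and write $L(\rho_0)=\rho_0^{-p}$, with $0\le p<\infty$. For positive integers $i,j$, the ratios $h(u/\rho^i)/h(u)$ and $h(u/\rho_0^j)/h(u)$ tend to $L(\rho)^i$ and $\rho_0^{-pj}$. As $h$ is nondecreasing, we get $L(\rho)\ge\rho_0^{-pj/i}$ if $\rho^i\le\rho_0^j$, and $L(\rho)\le\rho_0^{-pj/i}$ if $\rho^i\ge\rho_0^j$. Letting $j/i$ tend to $\log\rho/\log\rho_0$ from each side gives $L(\rho)=\rho^{-p}$. Therefore
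$$T'(s)=\big(T(s)/s\big)^{1-p}\quad\text{for almost every }s>1.$$

If $p=0$, then $T(s)/s$ is constant. This is impossible, because $T(s)/s=1+h(1/s)$ exceeds $1$ and tends to $1$ as $s\to\infty$. Hence $p>0$. The locally Lipschitz function $T(s)^p-s^p$ has derivative zero almost everywhere, so it is a constant $c>0$. Homogeneity, (6) and (V3) give (8). □

**Theorem 8.** *For a symmetric homogeneous valuation $F$, the following statements are equivalent.*

(i) *$F$ is nesting.*

(ii) *$F$ is weakly nesting.*

(iii) *Either $F=\max$, or there exist real numbers $p>0$ and $c\ge1$ such that:*

(P1) *$F(b,s)^p=s^p+c\,\|b\|_p^p$ whenever $\|b\|_p\le s$;*

(P2) *$F(t,a)^p\le F(a)^p+c\,t^p$ for all $t\ge0$ and all nonempty words $a$.*

*Moreover, (P1) and (P2) imply that $\|a\|_p\le F(a)$ for every nonempty word $a$.*

PROOF. (i) ⇒ (ii) follows from Theorem 4.

(ii) ⇒ (iii). Assume that $F\ne\max$, take $p$ and $c$ from Lemma 7, and write $\|\cdot\|$ for $\|\cdot\|_p$.

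By (6), it suffices to prove (P1) when the inequality is strict. We use induction on the length of the word, the empty word being trivial. Let $(t,b)$ have length $\ell$, with $\|(t,b)\|<s$. Since $t<s\le F(b,s)$, Lemma 6-(ii), (8) and the induction hypothesis give
$$F(t,b,s)^p\le\big(t\circ F(b,s)\big)^p=s^p+c\,\|(t,b)\|^p<(s\circ s)^p.\tag{9}$$
Choose $r'<s$ such that $r'\circ r'>F(t,b,s)$. For $r<F(b,s)$, apply (N$'_\ell$) with
$$t_1=t,\quad b_1=b,\quad a_1=(r,0,\dots,0),\qquad t_2=r',\quad b_2=(0,\dots,0),\quad a_2=(r',0,\dots,0).$$
We obtain $\min\{t\circ r,\ r'\circ r'\}\le F(t,b,s)$, hence $t\circ r\le F(t,b,s)$. Letting $r\uparrow F(b,s)$ shows that the first inequality of (9) is an equality. This proves (P1).

Scaling $b$ down if necessary, we deduce from (P1) and (V1) that, for all $b$ and all $s>0$,
$$F(b,s)^p\ge s^p+c\min\{\|b\|,s\}^p.\tag{10}$$
Suppose that $F(a)<s<\|a\|$ for some $a$ and $s$. By symmetry, we may write $a=(t,b)$ with $t>0$. Lemma 6-(iii), (8) and (10) give
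$$F(a,s)^p=F(b,s)^p+c\,t^p\ge s^p+c\big(\min\{\|b\|,s\}^p+t^p\big)>(1+c)s^p.$$
But Lemma 6-(ii) gives $F(s,a)^p\le(s\circ s)^p=(1+c)s^p$, a contradiction. Hence $\|a\|\le F(a)$ for all $a$. Taking $a=(1,1)$ yields $c\ge1$.

If $t\le F(a)$, then (P2) follows from Lemma 6-(ii) and (8). If $t>F(a)$, then $t>\|a\|$. In this case, (P1) and $c\ge1$ give
$$F(t,a)^p=t^p+c\,\|a\|^p\le t^p+c\,F(a)^p\le F(a)^p+c\,t^p.$$

(iii) ⇒ (i). By Corollary 5, we may assume that (P1) and (P2) hold, and so does (10). For $s=\|a\|$, they give $(1+c)s^p=F(s,a)^p\le F(a)^p+c\,s^p$. Thus $\|a\|\le F(a)$, which is the last assertion of the theorem.

Now assume (3). If an index $i$ satisfies $\|(t_i,b_i)\|\le s$, then
$$F(t_i,a_i)^p\le F(a_i)^p+c\,t_i^p<F(b_i,s)^p+c\,t_i^p=F(t_i,b_i,s)^p\le(1+c)s^p.\tag{11}$$
If $i=1$ is such an index, (11) gives (4). Otherwise, (10) gives $F(t_1,b_1,s)^p\ge(1+c)s^p$. Since $\|(t_2,b_2)\|\le F(t_2,b_2)<s$, we may apply (11) with $i=2$, and (4) holds again. By Theorem 4, $F$ is nesting. □

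**Example 2.** Every pair $(p,c)$ with $p>0$ and $c\ge1$ occurs. For $a=(\alpha_1,\dots,\alpha_\ell)$, set
$$F(a)^p=c\,\|a\|_p^p-(c-1)\|a\|_\infty^p=\min_i\Big(\alpha_i^p+c\sum_{j\ne i}\alpha_j^p\Big).$$
The second expression shows that $F$ is a valuation, and the first gives (P1) and (P2). For $p=1$ and $c=2$, we have $F(5,0)=5<6=F(2,2)$, but $F(9,5,0)=19>17=F(9,2,2)$. So a valuation can be nesting even though prefixing a letter reverses the order of two words.

By a *symmetric norm* on $\mathbb R^\ell$ we mean a norm that is invariant under permutations and sign changes of the coordinates, scaled so that $(1,0,\dots,0)$ has norm $1$. Such a norm is nondecreasing on $\mathbb R_+^\ell$. Hence any sequence of symmetric norms is a symmetric homogeneous valuation.

**Corollary 9.** *For each $\ell\ge1$, let $F_\ell$ be a symmetric norm on $\mathbb R^\ell$. The following statements are equivalent.*

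(i) *$F$ is nesting.*

(ii) *The hierarchies $\mathcal H^F_\ell(\delta)$ increase with $\ell$ for every $\delta$ whose values on the two-element subsets of $S$ are positive and pairwise distinct.*

(iii) *There exists $p\in[1,\infty]$ such that $F_\ell=\|\cdot\|_p$ for all $\ell$.*

PROOF. (iii) ⇒ (i) follows from Corollary 5, and (i) ⇒ (ii) is trivial.

Assume (ii). We first check (5). Let $r,t<s$ and $m=\max\{r,t\}$. The case $m=0$ is trivial. Otherwise, put $\lambda=(t+s)/(t+m)>1$. The point $\lambda(t,m)$ lies on the segment between $(t,s)$ and $(s,t)$. By convexity, $F(t,r)\le F(t,m)\le F(t,s)/\lambda<F(t,s)$.

Suppose that (N$'_\ell$) fails for some $\ell\ge2$. Proposition 3 provides $\delta$, a cluster $A\in\mathcal H^F_\ell(\delta)$, and $x,y\in A$, $z\notin A$ with $\delta^F_{\ell+1}(x,y)>\delta^F_{\ell+1}(x,z)$. These properties amount to finitely many strict inequalities between continuous functions of $\delta$. They survive a small perturbation that makes the values of $\delta$ positive and distinct, contrary to (ii). Thus $F$ is weakly nesting.

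By Theorem 8, either $F=\max$, or (P1) and (P2) hold. In the latter case, convexity and symmetry give $F(1,1)\le F(1+\eta,1-\eta)$, that is,
$$1+c\le(1+\eta)^p+c(1-\eta)^p\qquad(0\le\eta\le1).$$
Differentiating at $\eta=0$ yields $c\le1$, so $c=1$. By induction, (P2) gives $F(a)\le\|a\|_p$, and Theorem 8 gives the reverse inequality. Finally, $2^{1/p}=F(1,1)\le2$ forces $p\ge1$. □

## 5. Two-parameter filtrations between the Apresjan and single-link hierarchies

**Notation 4.** For $p\in(0,\infty]$, let $\delta_{p,\ell}$ and $\mathcal H_{p,\ell}(\delta)$ stand for $\delta^F_\ell$ and $\mathcal H^F_\ell(\delta)$ with $F=\|\cdot\|_p$. They do not depend on $\ell$ once $\ell\ge n-1$, which defines them for $\ell=\infty$.

For a nonempty proper subset $A$ of $S$, let $\sigma(A)=\min\{\delta(w,z)\mid w\in A,\ z\notin A\}$. Let $D(A)$ be the diameter, counted in edges, of the graph on $A$ whose edges are the pairs with dissimilarity less than $\sigma(A)$.

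We have $\mathcal H_{p,1}(\delta)=\mathcal H_{\mathcal A}(\delta)$, and $\mathcal H_{\infty,\infty}(\delta)=\mathcal H_{\rm SL}(\delta)$ by Theorem 1. The next proposition shows that no valuation produces a cluster outside the single-link hierarchy.

**Proposition 10.** *Let $F$ be any valuation, $\ell\ge1$ an integer, and $A$ a nonempty proper subset of $S$.*

(i) *If $\sigma(A)>0$ and $D(A)\le\ell$, then $A\in\mathcal H_{\infty,\ell}(\delta)$.*

(ii) *If $A\in\mathcal H^F_\ell(\delta)$, then $\sigma(A)>0$ and $D(A)\le2\ell$.*

(iii) *If $A\in\mathcal H_{\infty,\ell}(\delta)$, then $D(A)\le\ell+1$.*

*In particular, $\mathcal H^F_\ell(\delta)\subseteq\mathcal H_{\infty,2\ell}(\delta)\subseteq\mathcal H_{\rm SL}(\delta)$.*

PROOF. (i). For $x,y\in A$ and $z\notin A$, we have $\delta_{\infty,\ell}(x,y)<\sigma(A)\le\delta_{\infty,\ell}(x,z)$.

(ii). Choose $w\in A$ and $z\notin A$ with $\delta(w,z)=\sigma(A)$. Each $y\in A$ satisfies $0\le\delta^F_\ell(w,y)<\delta^F_\ell(w,z)\le\sigma(A)$. So $y$ is joined to $w$ by a path of at most $\ell$ edges, all of weight less than $\sigma(A)$. Such a path stays in $A$, whence $D(A)\le2\ell$.

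(iii). Given $x\in A$, let $v$ be the vertex that follows $x$ on such a path to $w$, with $v=w$ if $x=w$. Then $\delta_{\infty,\ell}(v,z)\le\sigma(A)$. By (1), every $y\in A$ is joined to $v$ by at most $\ell$ edges of weight less than $\sigma(A)$. Hence it is joined to $x$ by at most $\ell+1$ such edges. □

**Remark 3.** The *chaining-length* of a single-link cluster $A$ is defined in [3] as the least $\ell$ such that $A\in\mathcal H_{\infty,\ell}(\delta)$. By Proposition 10, it equals $D(A)-1$ or $D(A)$ whenever $1<|A|<n$. This complements the one-sided diameter criterion of [3, Proposition 24].

**Theorem 11.** *Let $p,q\in(0,\infty]$ and $\ell,m\in\{1,2,\dots,\infty\}$. The inclusion $\mathcal H_{p,\ell}(\delta)\subseteq\mathcal H_{q,m}(\delta)$ holds for every dissimilarity $\delta$ on a finite set if and only if one of the following conditions holds:*

(a) *$\ell=1$;*

(b) *$p=q$ and $\ell\le m$;*

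(c) *$p<q$ and $m=\infty$;*

(d) *$p<q=\infty$ and $m\ge2\ell$.*

PROOF. Conditions (a) and (b) are sufficient by Corollary 5. Proposition 10 then settles (d), and also (c) when $q=\infty$.

Consider (c) with $q<\infty$. Let $A\in\mathcal H_{p,\ell}(\delta)$ and $x,y\in A$. Take any path from $x$ to $S\setminus A$, and stop it at its first edge $wz$ leaving $A$. Let $(b,s)$ be its word. Some path from $w$ to $y$ has a word $a$ with
$$\|a\|_q\le\|a\|_p=\delta_{p,\ell}(w,y)<\delta_{p,\ell}(w,z)\le s.$$
Hence $\delta_{q,\infty}(x,y)\le\|(b,a)\|_q<\|(b,s)\|_q$, and so $A\in\mathcal H_{q,\infty}(\delta)$.

Conversely, assume that none of (a)–(d) holds. Then $\ell\ge2$, and one of the four cases below occurs. In each case we construct $\delta$ on $S=A\cup\{z\}$ with $A\in\mathcal H_{p,\ell}(\delta)\setminus\mathcal H_{q,m}(\delta)$. By (b), it is enough to do so for a smaller $\ell$ or a larger $m$.

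*Case 1: $m<\ell$.* Let $A$ be the vertex set of a path from $x$ to $y$ with $m+1$ edges of weight $0$. Give weight $1$ to all other pairs. Then $A\in\mathcal H_{p,\ell}(\delta)$, but $\delta_{q,m}(x,y)=1=\delta_{q,m}(x,z)$.

*Case 2: $p>q$.* Let $A=\{x,v,y\}$ and $\delta(x,v)=\delta(v,y)=1$. Give weight $2^{1/q}$ to all other pairs. As $2^{1/p}<2^{1/q}$, we have $A\in\mathcal H_{p,2}(\delta)$. However, $\delta_{q,\infty}(x,y)=2^{1/q}=\delta_{q,\infty}(x,z)$.

*Case 3: $p<q=\infty$ and $\ell\le m<2\ell<\infty$.* Choose $\varepsilon>0$ with $\ell\varepsilon^p<1$, and let $A=\{u_{-\ell},\dots,u_\ell\}$. Give weight $\varepsilon$ to the pairs $u_{i-1}u_i$, and weight $1$ to the other pairs of $A$. Set $\delta(u_0,z)=1$, and $\delta(u_i,z)=2$ for $i\ne0$. For all $j$ and all $i\ne0$,
$$\delta_{p,\ell}(u_0,u_j)<1=\delta_{p,\ell}(u_0,z),\qquad\delta_{p,\ell}(u_i,u_j)\le1<\delta_{p,\ell}(u_i,z).$$
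So $A\in\mathcal H_{p,\ell}(\delta)$. Since $\ell+1\le2\ell-1$, we have $\delta_{\infty,2\ell-1}(u_\ell,z)=1=\delta_{\infty,2\ell-1}(u_\ell,u_{-\ell})$.

*Case 4: $p<q<\infty$ and $2\le m<\infty$.* Fix $\beta\in(0,1)$ with $2\beta^q>1$. For $\varepsilon\in(0,\beta)$, put $\theta=(1+(m-1)\varepsilon^q)^{1/q}$. Since $p<q$, a small enough $\varepsilon$ satisfies
$$\theta^p<1+\varepsilon^p,\qquad\beta^p+\varepsilon^p<1,\qquad\theta^q\le2\beta^q.$$
Let $A=\{u_0,\dots,u_{m-1},v,y\}$, with the following weights:

- $\varepsilon$ on $u_0v$ and on the pairs $u_{i-1}u_i$;
- $\beta$ on $vy$ and on the pairs $u_0u_i$ with $i\ge2$;
- $\theta$ on the other pairs of $A$;
- $1$ on $u_0z$, and $2\theta$ on the other pairs containing $z$.

For $u'\in A$, we have $\delta_{p,2}(u_0,u')<1=\delta_{p,2}(u_0,z)$. For $u\in A\setminus\{u_0\}$, we have
$$\delta_{p,2}(u,u')\le\theta<\min\{2\theta,(1+\varepsilon^p)^{1/p}\}\le\delta_{p,2}(u,z).$$
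Thus $A\in\mathcal H_{p,2}(\delta)$.

Put $x=u_{m-1}$. The path $u_{m-1}\dots u_0z$ gives $\delta_{q,m}(x,z)\le\theta$. Consider a simple path from $x$ to $y$ with at most $m$ edges, all of weight less than $\theta$. It avoids $z$ and ends with $u_0vy$, so it reaches $u_0$ within $m-2$ edges. It therefore uses an edge $u_0u_i$ of weight $\beta$, besides $vy$, and its value is at least $(2\beta^q)^{1/q}\ge\theta$. Hence $\delta_{q,m}(x,y)\ge\theta$, and $A\notin\mathcal H_{q,m}(\delta)$. □

Case 3 shows that the factor $2$ in Proposition 10 is optimal for every $\ell\ge2$. For a fixed finite $\ell\ge2$, the hierarchies need not increase with $p$. For $\ell=\infty$ they do, which gives a second filtration of the single-link hierarchy.

**Corollary 12.** *Suppose that $\delta(x,y)>0$ whenever $x\ne y$. Then $\mathcal H_{p,\infty}(\delta)$ increases with $p$. It equals $\mathcal H_{\mathcal A}(\delta)$ for all small enough $p$, and $\mathcal H_{\rm SL}(\delta)$ for all large enough $p$.*

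PROOF. Monotonicity is Theorem 11-(c). If $2^{1/p}\min_{x\ne y}\delta(x,y)\ge\max\delta$, then $\delta_{p,\infty}=\delta$. As $p\to\infty$, the dissimilarity $\delta_{p,\infty}$ tends to $\delta_{\infty,\infty}$. The finitely many strict inequalities (1) satisfied by the clusters of $\mathcal H_{\infty,\infty}(\delta)$ therefore hold for $\delta_{p,\infty}$ when $p$ is large. □

## 6. Discussion

Theorem 4 turns the nesting theorem of [3] into an equivalence, and answers the first open issue of that paper for all the sequences of Definition 2. Among symmetric norms, nesting singles out the $p$-norms. Theorem 11 also decides whether any given sequence $(\delta_{p_k,\ell_k})_k$ has nested Apresjan hierarchies on every dataset.

**Remark 4 (Successive differences).** Write $\delta_\ell=\delta_{\infty,\ell}$. It is conjectured in [3, Remark 13] that the $L_1$-norm of $\delta_\ell-\delta_{\ell+1}$ is nonincreasing in $\ell$. This fails, even for metrics. Let $\delta$ equal $1$ on the edges of a connected graph and $2$ on the other pairs of distinct vertices. Then $\delta_\ell-\delta_{\ell+1}$ is the indicator of the pairs at graph distance $\ell+1$. Take disjoint cliques of sizes $3$ and $4$, joined by one edge. Five pairs are at distance $2$ and six are at distance $3$, so $\|\delta_1-\delta_2\|_1<\|\delta_2-\delta_3\|_1$.

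Two questions are left open.

1. The dissimilarities built in Proposition 3 are not metrics. Which valuations yield nested hierarchies on all metric datasets, or on all Euclidean ones?
2. Definition 1 does not cover path costs that depend on the vertices visited, or that charge for jumps of size zero. Does Theorem 4 have an analogue for such costs?
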